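# A Last-Layer Proof of the Generalization Bound for Generalized Pagerank Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the bound of Wimalawarne and Suzuki on the transductive Rademacher complexity of the graph convolution network AdaGPR. Their argument is a recursion over the layers that uses decoupling and two concentration inequalities. Ours opens only the last layer and needs only contraction and the Cauchy–Schwarz inequality. It gives a two-term estimate, independent of the depth, which implies their bound with constant $1/(1-\alpha)$ for two or more layers, where $\alpha$ is the weight of the initial residual connection. The original statement calls the constant universal. We show that this is false as printed and that our dependence on $\alpha$ has the optimal order. If two terms lost in unrolling the original recursion are restored, our proof gives the bound with constant $1$ for every depth and every $\alpha$.

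## 1 Introduction

Graph convolution networks (Kipf and Welling, 2017) classify the nodes of a graph by alternating feature aggregation with nonlinear maps. Repeated aggregation makes nodes hard to tell apart, and GCNII (Chen et al., 2020) counters this by feeding the initial representation into every layer. AdaGPR (Wimalawarne and Suzuki, 2021) extends GCNII by giving each layer its own generalized Pagerank. The main theorem of that paper, which we cite as WS, bounds the transductive Rademacher complexity of AdaGPR through the spectrum of the normalized adjacency matrix.

The difficulty in proving such a bound is that graph convolution mixes the Rademacher variables of different nodes. Once a layer has been removed, the variables are no longer independent, so contraction cannot be applied to the next one. WS restore independence at each layer with a second Rademacher vector, and control the resulting product by the Hanson–Wright inequality and Talagrand's concentration inequality.

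In this paper, we show that independence never has to be restored. Under the same assumptions, a direct estimate at the last layer gives a stronger bound, with no recursion, decoupling or concentration. We also correct the constant in the original statement, which must depend on $\alpha$. Every step is proved below, including the contraction lemma.

## 2 Review

We first fix notation. Let $G$ be an undirected graph on $N$ nodes with adjacency matrix $A$ and features $X\in\mathbb R^{N\times q}$. Let $\hat D$ be the degree matrix of $A+I$, and put $\tilde A=\hat D^{-1/2}(A+I)\hat D^{-1/2}$. This matrix is symmetric and similar to a stochastic matrix, so its eigenvalues satisfy $1=\lambda_1\ge\dots\ge\lambda_N\ge-1$.

For a fixed probability vector $\mu^{(l)}\in[0,1]^K$, the generalized Pagerank of layer $l$ and its spectral sum are
$$
P_l=\sum_{k=0}^{K-1}\mu^{(l)}_k\tilde A^k,\qquad S_l=\sum_{i=1}^N\sum_{k=0}^{K-1}\mu^{(l)}_k|\lambda_i|^k,
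$$
where $0^0=1$. The eigenvalues $\sum_k\mu_k^{(l)}\lambda_i^k$ of the symmetric matrix $P_l$ lie in $[-1,1]$, the first equals $1$, and their absolute values sum to at most $S_l$. Hence
$$
\|P_l\|_{\mathrm{op}}=1\le\|P_l\|_{\mathrm F}\le S_l. \tag{1}
$$

Given $\alpha\in(0,1)$ and an entrywise activation $\sigma$, the network analysed in WS is
$$
H^{(0)}=\sigma(XW^{(0)}),\qquad Z^{(l)}=(1-\alpha)P_lH^{(l-1)}+\alpha H^{(0)},\qquad H^{(l)}=\sigma(Z^{(l)}W^{(l)}) \tag{2}
$$
for $l=1,\dots,L$. Taking $P_l=\tilde A$ gives the version of GCNII analysed there.

Transductive Rademacher complexity is due to El-Yaniv and Pechyony (2009). For predictions of the form "fixed matrix times bounded vector", their Section 5 bounds it through the spectrum of the matrix. Our treatment of the convolution term is their argument. The removal of an $\ell_1$-constrained layer by contraction and Hölder's inequality is also standard (Bartlett and Mendelson, 2002). Oono and Suzuki (2020) used it for graph networks in which all aggregations precede the nonlinear layers.

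For networks that interleave the two, Esser et al. (2021) give bounds involving the maximum row sum of the convolution matrix. Martirosyan et al. (2026) bound the Gaussian complexity of nonlinear spectral networks by the norm of the output, and then propagate norms through the layers. We also use a deterministic norm bound, but apply it just before the last convolution. This costs $\|P_L\|_{\mathrm F}$, whereas applying it at the output costs $\sqrt N$. These works treat different hypothesis classes, and the only earlier argument we know for the AdaGPR bound is that of WS.

## 3 Proposed Method

We start as WS do. Removing the last activation and weight vector leaves the correlation of a Rademacher vector $\epsilon$ with one column of $Z^{(L)}$:
$$
\langle\epsilon,Z^{(L)}_{\cdot c}\rangle=(1-\alpha)\langle P_L\epsilon,H^{(L-1)}_{\cdot c}\rangle+\alpha\langle\epsilon,H^{(0)}_{\cdot c}\rangle. \tag{3}
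$$
The second term involves no graph, and we bound it by the same standard computation as they do.

WS relate the first term to the complexity of the previous layer. Writing $\rho_l$ for the unnormalized complexity of layer $l$ and $D$ for a bound on the column norms, their recursion has the form
$$
\rho_l\le 2C(1-\alpha)B^{(l)}S_l\,(\rho_{l-1}+D)+\alpha B^{(l)}\rho_0, \tag{4}
$$
where $B^{(l)}$ bounds the weights and $C$ comes from the concentration inequalities.

Our observation is that $\rho_{l-1}$ is not needed in (4), because the term $D$ already pays for all the earlier layers. Whatever those layers compute,
$$
|\langle P_L\epsilon,H^{(L-1)}_{\cdot c}\rangle|\le D\,\|P_L\epsilon\|_2 .
$$
The right side does not depend on the weights, and a second moment computation bounds its mean by $DS_L$.

## 4 Theoretical Analysis

We keep the assumptions of WS. The activation $\sigma$ is $1$-Lipschitz with $\sigma(0)=0$ and $|\sigma|\le R$, and we set $D=\sqrt N R$. The weights are $W^{(0)}\in\mathbb R^{q\times h}$, $W^{(l)}\in\mathbb R^{h\times h}$ for $0<l<L$, and $W^{(L)}\in\mathbb R^{h\times1}$. The hypothesis class is
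$$
\mathcal F=\big\{H^{(L)}\ :\ \|W^{(l)}_{\cdot c}\|_1\le B^{(l)}\text{ for all }0\le l\le L\text{ and all }c\big\}\subset\mathbb R^N .
$$

There are $M$ training nodes and $U=N-M$ test nodes. Put $Q=1/M+1/U$ and $p_0=MU/N^2$. Let $\epsilon_1,\dots,\epsilon_N$ be independent, each equal to $1$ or $-1$ with probability $p_0$ apiece and to $0$ otherwise. The transductive Rademacher complexity is
$$
\mathcal R(\mathcal F,p_0)=Q\,\mathbb E\sup_{v\in\mathcal F}\langle\epsilon,v\rangle .
$$

Theorem 1 of WS asserts that $\mathcal R(\mathcal F,p_0)\le QC'\Phi$ for a universal constant $C'$, where
$$
\begin{aligned}
\Phi={}&\sqrt{2p_0}\,B^{(0)}\alpha\|X\|_{\mathrm F}\sum_{l=1}^L2^l(1-\alpha)^l\prod_{j=0}^{l-1}B^{(L-j)}S_{L-j}\\
&+D\sum_{l=1}^L2^l(1-\alpha)^{l+1}\prod_{j=0}^{l}B^{(L-j)}S_{L-j}.
\end{aligned} \tag{5}
$$
The last summand contains $S_0$, although the network has no $\mu^{(0)}$. Our results hold for every choice of this probability vector.

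**Theorem 1.** *Let $r=\min\{1,B^{(L-1)}\}\,D$ if $L\ge2$, and $r=\min\{D,B^{(0)}\|X\|_{\mathrm F}\}$ if $L=1$. Then*
$$
\mathcal R(\mathcal F,p_0)\le Q\sqrt{2p_0}\,B^{(L)}\Big(2\alpha B^{(0)}\|X\|_{\mathrm F}+(1-\alpha)\,r\,\|P_L\|_{\mathrm F}\Big). \tag{6}
$$
*Consequently $\mathcal R(\mathcal F,p_0)\le QC'\Phi$ holds with*
$$
C'=\frac1{(1-\alpha)\min\{S_{L-1},S_L\}}\le\frac1{1-\alpha}\quad(L\ge2),\qquad C'=\frac1{\alpha(1-\alpha)}\quad(L=1). \tag{7}
$$

Specializing to GCNII gives Corollary 1 of WS, with the same constants.

**Corollary 1.** *For GCNII, Theorem 1 holds with $S_l=\sum_i|\lambda_i|$ and $\|P_L\|_{\mathrm F}=(\sum_i\lambda_i^2)^{1/2}$.*

Thus $C'$ can be chosen independently of the graph, the features, the sample sizes, the depth, the width and the weight bounds. For $L\ge2$ we may take $C'=1$ whenever $S_{L-1}$ and $S_L$ are at least $1/(1-\alpha)$. On every graph, $C'=10$ covers the range $L\ge 2$, $\alpha\le0.9$ used in the experiments of WS. The next result shows that no proof can remove the dependence on $\alpha$.

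**Proposition 1.** *Fix $L$ and $\alpha$, and suppose that $\mathcal R(\mathcal F,p_0)\le QC'\Phi$ for all instances with these parameters. If $\alpha\ge3/4$, then $C'\ge\frac1{16(1-\alpha)}$. If $L=1$, then $C'\ge\frac3{16\alpha(1-\alpha)}$ for every $\alpha\in(0,1)$.*

Appendix A proves Theorem 1 and Corollary 1, and Appendix B proves Proposition 1.

The failure of the universal constant can be traced to the unrolling of (4). Its first step produces, up to absolute constants, the two terms
$$
\Phi_0=2\sqrt{2p_0}\,\alpha B^{(0)}B^{(L)}\|X\|_{\mathrm F}+(1-\alpha)B^{(L)}S_LD,
$$
and neither appears in (5). One can therefore also repair the statement by keeping the constant universal and replacing $\Phi$ with $\Phi_0+\Phi$. Theorem 1 proves this version too. Since $r\le D$ and $2p_0\le1$, (1) and (6) give
$$
\mathcal R(\mathcal F,p_0)\le Q\Phi_0\le Q(\Phi_0+\Phi)\qquad\text{for all }L\ge1\text{ and }\alpha\in(0,1).
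$$

The bound (6) retains the link between smoothing and generalization that motivated WS. Indeed,
$$
\|P_L\|_{\mathrm F}^2=\sum_{i=1}^N\Big(\sum_{k=0}^{K-1}\mu_k^{(L)}\lambda_i^k\Big)^2
$$
is small when the last convolution mixes rapidly. Unlike (6), however, $\Phi$ grows exponentially with $L$ when all the factors $2(1-\alpha)B^{(l)}S_l$ exceed a fixed number larger than $1$. That growth comes from the recursion and is not a property of the class $\mathcal F$.

## 5 Conclusions

We derived the AdaGPR and GCNII complexity bounds from one elementary estimate at the last layer. The estimate has explicit constants and does not grow with the depth. It implies the original inequality with a constant whose dependence on $\alpha$ is necessary, and it implies the repaired inequality with constant $1$.

## References

- Bartlett, P. L. and Mendelson, S. (2002). Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 3:463–482.
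- Chen, M., Wei, Z., Huang, Z., Ding, B. and Li, Y. (2020). Simple and deep graph convolutional networks. *ICML*.
- El-Yaniv, R. and Pechyony, D. (2009). Transductive Rademacher complexity and its applications. *JAIR*, 35:193–234.
- Esser, P. M., Chennuru Vankadara, L. and Ghoshdastidar, D. (2021). Learning theory can (sometimes) explain generalisation in graph neural networks. *NeurIPS*. arXiv:2112.03968.
- Kipf, T. N. and Welling, M. (2017). Semi-supervised classification with graph convolutional networks. *ICLR*.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Martirosyan, V. A., Malitesta, D., Talbot, H., Giraldo, J. H. and Malliaros, F. D. (2026). Generalization bounds for spectral GNNs via Fourier domain analysis. *AISTATS*. arXiv:2604.00918.
- Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4:839–860.
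- Oono, K. and Suzuki, T. (2020). Optimization and generalization analysis of transduction through gradient boosting and application to multi-scale graph neural networks. *NeurIPS*. arXiv:2006.08550.
- Wimalawarne, K. and Suzuki, T. (2021). Layer-wise adaptive graph convolution networks using generalized Pagerank. arXiv:2108.10636. Also *ACML*, PMLR 189:1117–1132, 2023. Our comments refer to the arXiv text.

## A Proofs of Generalization Bounds

We use two standard facts. First, $\mathbb E[\epsilon\epsilon^\top]=2p_0I$, so every fixed matrix $T$ with $N$ columns satisfies
$$
\mathbb E\|T\epsilon\|_2\le\big(\mathbb E\|T\epsilon\|_2^2\big)^{1/2}=\sqrt{2p_0}\,\|T\|_{\mathrm F}. \tag{8}
$$
The second is the contraction lemma (Ledoux and Talagrand, 1991; Meir and Zhang, 2003; El-Yaniv and Pechyony, 2009), whose usual proof we include.

**Lemma 1.** *For every nonempty bounded $\mathcal V\subset\mathbb R^N$,*
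$$
\mathbb E\sup_{v\in\mathcal V}\langle\epsilon,\sigma(v)\rangle\le\mathbb E\sup_{v\in\mathcal V}\langle\epsilon,v\rangle .
$$

*Proof.* Replace $\sigma(v_n)$ by $v_n$ one coordinate at a time. Condition on all variables except $\epsilon_n$, and let $a(v)$ be the sum of the other terms. If $\epsilon_n=0$, nothing changes. The values $\pm1$ are equally likely, and
$$
\begin{aligned}
\sup_v\,[a(v)+\sigma(v_n)]+\sup_u\,[a(u)-\sigma(u_n)]&\le\sup_{u,v}\,[a(v)+a(u)+|v_n-u_n|]\\
&=\sup_v\,[a(v)+v_n]+\sup_u\,[a(u)-u_n],
\end{aligned}
$$
where the equality holds because $u$ and $v$ can be exchanged. So no replacement decreases the expectation. ∎

*Proof of Theorem 1.*

**Column norms.** Every column of every $H^{(l)}$ has Euclidean norm at most $D$, because $|\sigma|\le R$. By (1) and (2), the same holds for every $Z^{(l)}$. Since $|\sigma(t)|\le|t|$, we also have $\|\sigma(Zw)\|_2\le\|w\|_1\max_c\|Z_{\cdot c}\|_2$ for any matrix $Z$. Taking $Z=Z^{(L-1)}$, or $Z=X$ if $L=1$, shows that every column of $H^{(L-1)}$ has norm at most $r$.

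**The last layer.** Apply Lemma 1, then Hölder's inequality, and then (3) with Cauchy–Schwarz. With $\sup_W$ ranging over all admissible weights, we get
$$
\begin{aligned}
Q^{-1}\mathcal R(\mathcal F,p_0)&\le\mathbb E\sup_W\langle\epsilon,Z^{(L)}W^{(L)}\rangle\le B^{(L)}\,\mathbb E\sup_W\max_c|\langle\epsilon,Z^{(L)}_{\cdot c}\rangle|\\
&\le B^{(L)}\Big((1-\alpha)\,r\,\mathbb E\|P_L\epsilon\|_2+\alpha\,\mathbb E\sup_{\|w\|_1\le B^{(0)}}|\langle\epsilon,\sigma(Xw)\rangle|\Big).
\end{aligned}
$$
Both suprema $\sup_w\langle\pm\epsilon,\sigma(Xw)\rangle$ are nonnegative, since $w=0$ is allowed, and they have the same distribution. Hence, by Lemma 1 again,
$$
\mathbb E\sup_w|\langle\epsilon,\sigma(Xw)\rangle|\le2\,\mathbb E\sup_w\langle\epsilon,\sigma(Xw)\rangle\le2\,\mathbb E\sup_w\langle X^\top\epsilon,w\rangle\le2B^{(0)}\,\mathbb E\|X^\top\epsilon\|_2 .
$$
Using (8) with $T=P_L$ and $T=X^\top$ gives (6).

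**Comparison with $\Phi$.** All summands in (5) are nonnegative. Keeping only those with $l=1$ gives $\Phi\ge T_1+T_2$, where
$$
T_1=2\sqrt{2p_0}\,\alpha(1-\alpha)B^{(0)}B^{(L)}S_L\|X\|_{\mathrm F},\qquad T_2=2(1-\alpha)^2B^{(L)}B^{(L-1)}S_LS_{L-1}D .
$$
If $L\ge2$, we use $r\le B^{(L-1)}D$, $2p_0\le1$ and (1) in (6) to obtain
$$
Q^{-1}\mathcal R(\mathcal F,p_0)\le\frac{T_1}{(1-\alpha)S_L}+\frac{T_2}{2(1-\alpha)S_{L-1}} .
$$
If $L=1$, we use $r\le B^{(0)}\|X\|_{\mathrm F}$ and $2\alpha+(1-\alpha)\|P_1\|_{\mathrm F}\le2S_1$ to obtain
$$
Q^{-1}\mathcal R(\mathcal F,p_0)\le \frac{T_1}{\alpha(1-\alpha)}.
$$
These two inequalities give (7). ∎

*Proof of Corollary 1.* Apply Theorem 1 with every $\mu^{(l)}$ concentrated at $k=1$. ∎

## B Further Analysis of the Original Statement

This appendix is not needed for Theorem 1.

*Proof of Proposition 1.* Let $G$ be a single edge and let $M=U=1$, so that $p_0=1/4$. Take $q=h=R=1$, $\sigma(x)=\min\{1,\max\{0,x\}\}$ and $P_l=\tilde A$ for $l\ge1$. All entries of $\tilde A$ equal $1/2$, so its eigenvalues are $1$ and $0$. Thus $S_l=1$ for $l\ge1$, and $S_0\le2$ for any $\mu^{(0)}$. With $\mathbf 1=(1,1)^\top$ and $t>0$, set
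$$
X=t\mathbf 1,\qquad B^{(0)}=1/t,\qquad B^{(1)}=\dots=B^{(L)}=1 .
$$

The weights $W^{(l)}=B^{(l)}$ give the output $\mathbf 1$, and zero weights give the output $0$. Therefore
$$
Q^{-1}\mathcal R(\mathcal F,p_0)\ge\mathbb E\max\{0,\epsilon_1+\epsilon_2\}=1\cdot\tfrac14+2\cdot\tfrac1{16}=\tfrac38 .
$$

Put $\delta=1-\alpha$. Since $\sqrt{2p_0}\,B^{(0)}\|X\|_{\mathrm F}=1$ and $D=\sqrt2$,
$$
\lim_{t\to\infty}\Phi=\alpha\sum_{l=1}^L(2\delta)^l+\sqrt2\,\delta\sum_{l=1}^{L-1}(2\delta)^l .
$$
If $\delta\le1/4$, each sum is at most $4\delta$, so the limit is at most $4\sqrt2\,\delta<6\delta$. This forces $C'\ge1/(16\delta)$. If $L=1$, the limit equals $2\alpha\delta$, which forces $C'\ge3/(16\alpha\delta)$. ∎

**The input to the first convolution.** Both the model and the proof in WS feed $H^{(0)}$ into the first convolution, as in (2). Their displayed hypothesis class writes $X$ in that place, which requires $q=h$. For $L\ge3$, Theorem 1 holds under that reading by the same proof, since the bound on the columns of $Z^{(l)}$ is used only for $l=L-1\ge2$.

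For $L\le2$, that reading admits no finite $C'$, even for fixed $\alpha$. In the example above, take instead $B^{(0)}=t^{-2}$ and $B^{(1)}=1/(\delta t)$. The weights $W^{(0)}=0$ and $W^{(l)}=B^{(l)}$ for $l\ge1$ give the output $\delta^{L-1}\mathbf 1$. Hence $Q^{-1}\mathcal R(\mathcal F,p_0)\ge\frac38\delta^{L-1}$, whereas $\Phi\to0$ as $t\to\infty$.
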